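# A Classification of the Stable Anonymous Queries in Random-Response Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy pipeline is *stable* if adding noise never helps any Bayesian analyst. Alvim, Fernandes, McIver, Morgan and Nunes proved that random response followed by a counting query is stable, and showed by example that a sum can be unstable. We characterise all stable deterministic queries that treat the respondents symmetrically, for $K$ choices and every $N\ge(4K)^{3K}$ respondents. Each releases a histogram of buckets of choices, up to a group of permutations of the buckets, together with a "balanced" remainder whose value to any analyst is exponentially small in $N$. Every other such query is unstable between *every* two privacy levels. This includes majority, median and mode. The characterisation can fail when $N$ is about $K^2/4$.

## 1 Introduction

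A statistical release must protect the people who supply the data and inform the people who analyse them. Differential privacy offers a parameter $\varepsilon$ for balancing those demands, and one would like a larger $\varepsilon$ to give a more useful release. Alvim et al. [1] call this property *stability*. They discovered that it can fail in pipelines where the data are first perturbed and then aggregated by a query.

Their main positive theorem [1, Sec. 6.1] concerns $N$ respondents, each applying random response to one of $K$ choices. It says that the pipeline is stable if the query counts the reports lying in a fixed set. They also give a matrix test for individual queries, and an unstable sum with $N=2$ and $K=3$. Those results leave open which queries pass the test.

We answer that question in large populations for *anonymous* queries, the deterministic functions of the shuffled reports. We assume nothing about the form of the query, its number of outputs, or its behaviour at other population sizes.

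The contributions are as follows.

- We identify a family of **stable queries** (Sec. 4). A *folded histogram* merges choices into buckets and releases the bucket counts up to a permutation group. A *balanced extension* adds information that is erased by resampling any one report. Counting is the case of two buckets, the trivial group and no extension.
- Our main result is the **converse**: for $N\ge(4K)^{3K}$ there are no other stable anonymous queries (Sec. 5 and Thm. 16).
- We draw **consequences for utility** (Secs. 6.1 and 6.2). If respondents keep their true choice with probability $p$, each stable anonymous query is within $p^N$ of a folded histogram for all analysts with losses in $[0,1]$. If it has at most $N/2$ outputs, it is within $p^N$ of releasing nothing.
- We show that the population threshold must grow **at least quadratically** with $K$ (Sec. 6.3).

## 2 Technical Background

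### 2.1 Utility and refinement

A *channel* is a row-stochastic matrix. An analyst with prior $\pi$ and loss function $\ell$, observing the output of a channel $C$, has expected loss
$$U_\ell(\pi,C)=\sum_y\min_w\sum_x\pi_xC_{x,y}\,\ell(x,w).$$
We write $C\sqsubseteq C'$ if $U_\ell(\pi,C)\le U_\ell(\pi,C')$ for all $\pi$ and $\ell$.

**Theorem 1 (Refinement [3, 12]).** *$C\sqsubseteq C'$ if and only if $CW=C'$ for some channel $W$.*

### 2.2 Random response and its Kronecker powers

Fix $K\ge2$, write $[K]=\{1,\dots,K\}$, and let $J$ be the $K\times K$ all-ones matrix. Random response for $N$ respondents is the channel
$$C_p=\bigl(pI+(1-p)J/K\bigr)^{\otimes N},\qquad 0<p<1,$$
whose privacy parameter is given by $e^\varepsilon=1+Kp/(1-p)$. The same formula defines a matrix $C_p$ for every $p>0$.

A *line* is a set of $K$ tuples in $[K]^N$ that agree outside one coordinate. The *resampling matrix*
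$$A=\sum_{s=1}^N I^{\otimes(s-1)}\otimes J\otimes I^{\otimes(N-s)}$$
sums a function over the $N$ lines through a tuple. It is symmetric and positive semidefinite.

Let $V_d$ be spanned by the Kronecker products of $N$ vectors of which $d$ have sum zero and the others are constant. Then $V_0,\dots,V_N$ decompose $\mathbb R^{[K]^N}$ orthogonally, and
$$C_p\text{ acts on }V_d\text{ as }p^d,\qquad A\text{ acts on }V_d\text{ as }K(N-d).\tag{1}$$
The space $V_N=\ker A$ consists of the functions that sum to zero on every line. The space $V_0\oplus\dots\oplus V_d$ is spanned by the functions of at most $d$ coordinates.

### 2.3 Histograms

Let $\mathcal H_N=\{h\in\mathbb N^K:\sum_i h_i=N\}$. We identify symmetric functions on $[K]^N$ with functions on $\mathcal H_N$. Symmetrising the indicator that some given respondents make given choices produces a multiple of
$$h^{\underline\alpha}=\prod_i h_i(h_i-1)\cdots(h_i-\alpha_i+1),$$
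where $\alpha$ is the histogram of those choices. So the symmetric members of $V_0\oplus\dots\oplus V_d$ are the polynomials in $h$ of degree at most $d$.

The *neighbours* of $h$ are the histograms $h-e_i+e_j$ with $h_i>0$, where $i=j$ is allowed. The resulting distance is $\frac12\|h-h'\|_1$, and $B(h,s)$ is the ball of radius $s$ about $h$.

For a function $u$ on $\mathcal H_N$ and $k\in\mathcal H_{N-1}$, put $Du(k)=\sum_j u(k+e_j)$. Omitting terms with coefficient zero, we have
$$Au(h)=\sum_i h_i\,Du(h-e_i),\tag{2}$$
$$Au(k+e_i)-Au(k+e_j)=\sum_l k_l\bigl[Du(k-e_l+e_i)-Du(k-e_l+e_j)\bigr].\tag{3}$$
For $\lambda\in\mathbb R^K$, with entrywise square $\lambda^2$, we also have
$$\sum_{i,j}h_i(\lambda_j-\lambda_i)^2=K\,\lambda^2\cdot h-2\Bigl(\sum_j\lambda_j\Bigr)\lambda\cdot h+N\sum_j\lambda_j^2.\tag{4}$$

**Lemma 2 (Interpolation).** *A polynomial of degree at most $d$ that vanishes on a translate of $\mathcal H_d$ vanishes on the affine hull of that translate.*

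*Proof.* Translate back to $\mathcal H_d$. Polynomials of degree at most $d$ on its affine hull form a space of dimension $|\mathcal H_d|$. Restriction to $\mathcal H_d$ is onto, since $h^{\underline\alpha}/\alpha!$ restricts to the indicator of $\alpha\in\mathcal H_d$. Hence it is injective. ∎

## 3 Anonymous pipelines and their stability

**Definition 3 (Query).** A *query* is a surjection from $[K]^N$ to a set of outputs, written as a $0/1$ channel $P$. It is *anonymous* if its output depends only on the histogram. Its column space is denoted $\mathcal A_P$.

Thus $\mathcal A_P$ consists of all real functions of the output. It is an *algebra*: a vector space containing the constants and closed under pointwise products. Every algebra of functions on a finite set consists of the functions constant on the cells of some partition. So algebras correspond to queries, up to renaming outputs, which we ignore.

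**Definition 4 (Stability [1]).** A query $P$ is *stable* if $C_pP\sqsubseteq C_qP$ whenever $0<q<p<1$.

The next lemma restates the matrix test of [1] as a lumpability condition [9], and shows that the choice of privacy levels is irrelevant.

**Lemma 5 (All or nothing).** *For any query $P$, the following are equivalent:*

1. *$P$ is stable;*
2. *$C_pP\sqsubseteq C_qP$ for some distinct $p,q\in(0,1)$;*
3. *$A\mathcal A_P\subseteq\mathcal A_P$.*

*Proof.* Clearly 1 implies 2. Given 2, Thm. 1 and (1) yield $PW=C_{q/p}P$ for some $W$, so $C_{q/p}$ preserves $\mathcal A_P$. The numbers $(q/p)^d$ are distinct, so $A$ is a polynomial in $C_{q/p}$. This gives 3.

Given 3, let $q<p$. By (1), $C_{q/p}$ is a polynomial in $A$, so $C_{q/p}P=PW$ for some matrix $W$. Each row of $W$ is a row of the channel $C_{q/p}P$. Hence $W$ is a channel, and $C_pPW=C_qP$. ∎

## 4 Guaranteed stability

A *bucketing* is a surjection $\phi:[K]\to[m]$. Its *buckets* are the sets $\phi^{-1}(a)$, with sizes $\kappa_a$. We also write $\phi$ for the linear map $e_i\mapsto e_{\phi(i)}$, so that $\phi h$ is the histogram of buckets.

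**Definition 6 (Folded histogram).** Let $\phi$ be a bucketing and $G$ a group of permutations of $[m]$ preserving bucket sizes. The associated *folded histogram* is the query $F$ that sends $h$ to the orbit $G\phi h$.

Examples are a count, the full histogram, the list of frequencies with their labels removed, and the margin of a two-way vote without its winner. Taking $m=1$ gives the constant query.

**Definition 7 (Balanced extension).** A query $P$ is a *balanced extension* of $F$ if its output determines that of $F$, and there is a channel $Q$ such that every column of $P-FQ$ sums to zero on every line.

In words, once any one report has been resampled uniformly, $Q$ simulates the output of $P$ exactly from that of $F$. The sum of the reports modulo $K$ is a balanced extension of the constant query.

For another example, in the spirit of the semilinear quasigroups of [10], let $K=4$ and regard reports as pairs of bits. Fix $S\subseteq\{0,\dots,N\}$. Release the number of first bits equal to 1 and, if it lies in $S$, also the parity of the second bits. These are $2^{N+1}$ different balanced extensions of one count: $Q$ replaces the parity by a fair coin.

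**Lemma 8 (Sufficiency).** *For every $N$, each balanced extension $P$ of a folded histogram $F$ is stable.*

*Proof.* For a function $u$ of bucket histograms and $n=\phi h$, equation (2) gives
$$A(u\circ\phi)(h)=\sum_{a,b}n_a\kappa_b\,u(n-e_a+e_b).\tag{5}$$
The right side is $G$-invariant if $u$ is, so $A\mathcal A_F\subseteq\mathcal A_F$. Since $AP=AFQ$, we get $A\mathcal A_P\subseteq\mathcal A_F\subseteq\mathcal A_P$. Apply Lem. 5. ∎

## 5 The structure of stable pipelines

For the converse we first treat queries from which the balanced part has been removed.

**Definition 9 (Reduced query).** An anonymous query $P$ is *reduced* if $\mathcal A_P$ is the algebra generated by $A\mathcal A_P$.

Throughout this section $P$ is reduced and $N\ge(4K)^{3K}$. We show that $P$ is a folded histogram. We first find buckets on a small ball, then recover the group from low-degree polynomials, and finally extend the description to all of $\mathcal H_N$.

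Call the outputs *colours*, and write $h\sim h'$ for equality of colour. Let $f(h)$ be the row of $P$ at $h$, a unit vector indexed by colours, and put $g=Df$. Being reduced means that
$$h\sim h'\iff Af(h)=Af(h').\tag{6}$$
The support of $Af(h)$ is the set of colours of the neighbours of $h$. That set therefore depends only on the colour of $h$, and it has at most $K^2$ elements.

For a colour $z$, define $\gamma^z(h)\in\{0,\dots,K\}^K$ by $\gamma^z(h)_i=g_z(h-e_i)$, with value $0$ if $h_i=0$. By (2),
$$Af_z(h)=\gamma^z(h)\cdot h.\tag{7}$$

We use the constants
$$d=2\cdot K!,\qquad r=d+3,\qquad \rho=(4K)^Kr,\qquad M=(6K)^{2K}.$$
The inequalities $r\le2K^K$, $(K+1)^K\le3K^K$ and $4K^9\le(36K)^K$ give
$$M>2K\rho,\qquad M-\rho\ge K^9(K+1)^K,\qquad N\ge M\sum_{i=0}^{K-1}(K+1)^i.\tag{8}$$

### 5.1 Finding buckets locally

Choose an ordering of the choices, and number them accordingly. Its *base point* $h^*$ has $h^*_i=M(K+1)^{i-1}$ for $i<K$, with all remaining reports at choice $K$. By (8), $h^*_i\ge M+K\sum_{j<i}h^*_j$ for every $i$. Hence
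$$c\cdot h^*\ge M\quad\text{for each }c\in\{-K,\dots,K\}^K\text{ whose last nonzero entry is positive.}\tag{9}$$

**Lemma 10 (Separation).** *If $h\sim h'$ and both lie in $B(h^*,\rho)$, then $g(h-e_i)=g(h'-e_i)$ for all $i$, and $\gamma^z(h)\cdot h=\gamma^z(h)\cdot h'$ for all $z$.*

*Proof.* Put $\gamma=\gamma^z(h)$ and $\gamma'=\gamma^z(h')$. By (6) and (7), $\gamma\cdot h=\gamma'\cdot h'$. A step to a neighbour changes either linear form by at most $K$, so $|(\gamma-\gamma')\cdot h^*|\le2K\rho<M$. By (9), $\gamma=\gamma'$. All entries of $h$ and $h'$ are positive, so both claims follow. ∎

**Lemma 11 (Local buckets).** *There are a bucketing $\phi$ and a point $h_0\in B(h^*,\rho)$ such that, for $h,h'\in B(h_0,r)$, we have $h\sim h'$ if and only if $\phi h=\phi h'$.*

*Proof.* For a ball $B$, let
$$L(B)=\{\lambda\in\mathbb R^K:\lambda\cdot h=\lambda\cdot h'\text{ whenever }h,h'\in B\text{ and }h\sim h'\}.$$
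This subspace contains the constant vectors and grows as $B$ shrinks. Start from $B(h^*,\rho)$. Whenever the current ball contains a ball of $1/(4K)$ times its radius with strictly larger $L$, pass to that ball. This happens at most $K-1$ times. We end with $B=B(h_0,4Kt)$, for an integer $t\ge r$, such that $L(B')=L(B)=:L$ for every ball $B'\subseteq B$ of radius $t$.

*(a) $L$ is an algebra.* Let $\lambda\in L$. On $B$, the number $\lambda\cdot h$ is a function of the colour. For $h\in B(h_0,t)$, the left side of (4) is therefore determined by $f(h)$ and $Af(h)$, and so by the colour of $h$. Hence $\lambda^2\in L(B(h_0,t))=L$. A subspace closed under squares is closed under products. So $L$ consists of the vectors constant on the buckets of some bucketing $\phi$. In particular, $h\sim h'$ implies $\phi h=\phi h'$ on $B$.

*(b) $\gamma^z(x)\in L$ for all $x\in B(h_0,3t)$ and all $z$.* Put $\lambda=\gamma^z(x)$, choose an index $o$ minimising $\lambda_o$, and let
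$$B'=B\Bigl(x+t\sum_{i\ne o}(e_i-e_o),\ t\Bigr).$$
Every $y\in B'$ is within distance $Kt$ of $x$ and has $y_i\ge x_i$ for $i\ne o$. If $\lambda\notin L=L(B')$, there are $y\sim y'$ in $B'$ with $\lambda\cdot(y'-y)>0$.

Move $y$ to $x$ by at most $Kt$ steps of the form $y\mapsto y-e_i+e_o$. At each step Lem. 10 gives $g(y-e_i)=g(y'-e_i)$, so there is a $j$ with $y'-e_i+e_j\sim y-e_i+e_o$. Move $y'$ to that point. This changes $\lambda\cdot(y'-y)$ by $\lambda_j-\lambda_o\ge0$. Both points stay within $(2K+3)t\le4Kt$ of $h_0$, so Lem. 10 continues to apply.

We finish with $x'\sim x$ in $B$ and $\gamma^z(x)\cdot(x'-x)>0$. That contradicts the second claim of Lem. 10.

*(c) Steps within a bucket preserve colour.* Let $k+e_j\in B(h_0,2t)$ and $\phi(i)=\phi(j)$. In (3) with $u=f$, the $l$th bracket is $g(x-e_j)-g(x-e_i)$, where $x=k-e_l+e_i+e_j\in B(h_0,3t)$. It vanishes by (b). Thus $k+e_i\sim k+e_j$ by (6).

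Two points of $B(h_0,t)$ with the same image under $\phi$ are joined by at most $2t$ steps within buckets. Such a path stays in $B(h_0,2t)$, so the points have the same colour. ∎

### 5.2 From a ball to whole colour classes

Let $\phi:[K]\to[m]$ and $h_0$ be as in Lem. 11, with vector of bucket sizes $\kappa$. Let $\mathcal N_s$ be the ball of radius $s$ about $\phi h_0$ among bucket histograms. Every step from $\phi h$ lifts to a step from $h$, so $\mathcal N_s=\phi(B(h_0,s))$.

Lem. 11 labels the colours occurring on $B(h_0,r)$ bijectively by $\mathcal N_r$. For any $h\in\mathcal H_N$ having one of those colours, let $\nu(h)$ be its label. For $s\le r$, put $\Omega_s=\{h:\nu(h)\in\mathcal N_s\}$.

**Lemma 12 (Colour classes).** *There is a set $\Psi\ni\phi$ of bucketings $[K]\to[m]$, all with size vector $\kappa$, such that the colour class with label $n\in\mathcal N_d$ is the disjoint union of the sets $\{h:\psi h=n\}$ for $\psi\in\Psi$.*

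*Proof.* Let $h\in\Omega_{r-1}$ have label $n$. It shares its colour with a point of $B(h_0,r-1)$. By (5) and (6), all its neighbours are labelled, and for every function $u$ on $\mathbb R^m$,
$$\sum_{i,j}h_i\,u\bigl(\nu(h-e_i+e_j)-n\bigr)=\sum_{a,b}n_a\kappa_b\,u(e_b-e_a).\tag{10}$$
So the labels of the neighbours of $h$ are exactly the neighbours of $n$. Taking coordinate functions for $u$ gives
$$A\nu=K(N-1)\nu+N\kappa\quad\text{on }\Omega_{r-1}.\tag{11}$$

*(a) The label is locally linear.* Call $k\in\mathcal H_{N-1}$ *inner* if all $k+e_l$ lie in $\Omega_{r-2}$. Fix $a,i,j$ and put $w(k)=\nu_a(k+e_i)-\nu_a(k+e_j)$. If $k'$ is a neighbour of an inner point, then $k'+e_i$ and $k'+e_j$ are neighbours in $\Omega_{r-1}$, so $w(k')\in\{-1,0,1\}$. For inner $k$, equations (3) and (11) give
$$K(N-1)\,w(k)=\sum_{l,s}k_l\,w(k-e_l+e_s).$$
Thus $w(k)$ is an average, with positive weights, of its values at the neighbours of $k$. If $w(k)=\pm1$, all those values equal $w(k)$. It follows that $w$ agrees at any two neighbouring inner points.

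For inner $k$, let $\psi_k:\mathbb R^K\to\mathbb R^m$ be the linear map agreeing with $\nu$ on the basis $k+e_1,\dots,k+e_K$. If $k'=k-e_l+e_s$ is also inner, then $\psi_k$ and $\psi_{k'}$ agree on all $e_i-e_j$ and on $k+e_s=k'+e_l$. Hence they are equal.

For $h\in\Omega_d=\Omega_{r-3}$, the points $h-e_i$ with $h_i>0$ are inner and are neighbours of each other. Consequently each connected component $\Gamma$ of $\Omega_d$ has a single linear map $\psi$ that agrees with $\nu$ on $\Gamma$ and on all neighbours of its points.

*(b) This map is a bucketing.* Put $v_i=\psi e_i$. By following labels towards $\phi h_0$, we find in $\Gamma$ a point with that label, and hence all its neighbours. So $\Gamma$ spans $\mathbb R^K$. On $\Gamma$, both sides of (10) are linear in $h$. Comparing coefficients gives
$$\sum_j u(v_j-v_i)=\sum_{a,b}(v_i)_a\kappa_b\,u(e_b-e_a)\quad\text{for all }i\text{ and }u.$$
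Taking $u=1$ shows that the entries of $v_i$ sum to 1. For $m=1$ this says that $v_i$ is the standard basis vector.

For $m\ge2$, taking the indicator of $e_b-e_a$ with $b\ne a$ shows that $(v_i)_a\ge0$. The $v_i$ are then probability vectors. Their differences are integer vectors, and they are not all equal because the labels vary. Two distinct probability vectors with integer difference are both standard basis vectors, so every $v_i$ is one.

Finally, coordinate functions $u$ give $\sum_jv_j=\kappa$. So $\psi$ is a bucketing with size vector $\kappa$.

*(c) $\Gamma=\{h:\psi h\in\mathcal N_d\}$.* The right side contains $\Gamma$. It is connected, because the fibres of $\psi$ are connected and steps lift. Any of its points that neighbours $\Gamma$ has label $\psi h\in\mathcal N_d$, and so belongs to $\Gamma$. This proves equality.

Let $\Psi$ consist of the maps of the components. The component of $h_0$ supplies $\phi$. ∎

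### 5.3 Recovering the group

Write $h\approx h'$ if every polynomial of degree at most $d$ in $\mathcal A_P$ takes the same value at $h$ and $h'$. Then $h\sim h'$ implies $h\approx h'$. The relation $\approx$ does not depend on the ordering chosen in Sec. 5.1.

**Lemma 13 (The group).** *There is a group $G$ of size-preserving permutations of the buckets of $\phi$ such that $h\approx h'$ if and only if $\phi h'\in G\phi h$. Moreover, the $\approx$-class of $h_0$ is monochromatic.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal A_P$. It is conditional expectation given the colour, for a uniformly random tuple. Since $A$ is symmetric and preserves $\mathcal A_P$, it commutes with $\Pi$. By (1), $\Pi$ does not increase degree. So the polynomials defining $\approx$ are the functions $\Pi u$ with $\deg u\le d$.

For such $u$ and $\psi\in\Psi$, the function $E_\psi u(n)=\mathbb E[u(h)\mid\psi h=n]$ is a polynomial of degree at most $d$. Indeed, the multinomial factorial moments give
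$$E_\psi h^{\underline\alpha}=n^{\underline{\psi\alpha}}\prod_a\kappa_a^{-(\psi\alpha)_a}.$$
Put $\bar u=|\Psi|^{-1}\sum_\psi E_\psi u$. The probability that $\psi h=n$ is the same for all $\psi\in\Psi$. By Lem. 12, therefore,
$$\Pi u(h)=\bar u(\psi h)\qquad(\psi\in\Psi)\tag{12}$$
whenever $\psi h\in\mathcal N_d$. That set of histograms contains a ball of radius $d$, and hence a translate of $\mathcal H_d$. By Lem. 2, equation (12) is a polynomial identity on the whole hyperplane $\sum_ih_i=N$.

Take $u=\sum_ih_i(h_i-1)$, for which $\bar u=\sum_an_a(n_a-1)/\kappa_a$. The second derivative of $\bar u\circ\psi$ along $e_i-e_j$ vanishes exactly when $\psi(i)=\psi(j)$. By (12), all members of $\Psi$ thus induce the same partition of $[K]$. Hence $\Psi=\{\sigma\phi:\sigma\in G\}$ for a set $G$ of size-preserving permutations containing the identity.

If $\phi h'=\sigma\phi h$ with $\sigma\in G$, then (12) gives $h\approx h'$. Conversely, let $h\approx h'$. Taking $u=v\circ\phi$ in (12) gives
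$$\sum_{\sigma\in G}v(\sigma^{-1}\phi h)=\sum_{\sigma\in G}v(\sigma^{-1}\phi h')\qquad(\deg v\le d).$$
At most $2\cdot K!=d$ points occur here. Choose $v$ to be a product of affine functions that is nonzero at $\phi h$ and zero at the other points. Then $\phi h=\sigma^{-1}\phi h'$ for some $\sigma\in G$, as required.

Transitivity of $\approx$, applied at a bucket histogram with distinct entries, shows that $G$ is closed under composition. So $G$ is a group. The $\approx$-class of $h_0$ is then $\bigcup_{\psi\in\Psi}\{h:\psi h=\phi h_0\}$, which is a colour class by Lem. 12. ∎

### 5.4 Extension to all histograms

Fix one pair $(\phi,G)$ describing $\approx$. Call a bucket histogram $n$ *plain* if the $\approx$-class $X_n=\{h:\phi h\in Gn\}$ is monochromatic. We must show that every $n$ is plain.

**Lemma 14 (One step).** *Let $n$ be plain and $a\ne b$. Suppose that each of $n_a,n_b$ occurs only once among the entries of $n$, and that*
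$$n_a\ge1,\qquad n_a\ne n_b+1,\qquad n_b\ge K^9(K+1)^K.$$
*Then $n'=n-e_a+e_b$ is plain.*

*Proof.* See App. A. ∎

**Proposition 15 (Reduced queries).** *For $N\ge(4K)^{3K}$, every reduced query is a folded histogram.*

*Proof.* Let $t$ be any bucket histogram. Number the buckets so that $t_1\le\dots\le t_m$, and order the choices bucket by bucket. Apply Lems. 11–13 to this ordering. They give a point within distance $\rho$ of its base point whose $\approx$-class is monochromatic. The image $s$ of this point under our fixed $\phi$ is plain. By (8) and (9),
$$K^9(K+1)^K\le M-\rho\le s_1<s_2<\dots<s_m.$$

We walk from $s$ to $t$. At a point $n\ne t$, let $a$ be the least index with $n_a>t_a$, and $b$ the greatest with $n_b<t_b$. Move to $n'=n-e_a+e_b$. Each entry moves monotonically to its target, so the walk ends at $t$.

The walk maintains this invariant: for each $c<m$, either $n_c<n_{c+1}$, or both entries are at their targets. Only the gaps below $a$ and above $b$ can shrink. Whenever those gaps exist,
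$$n'_{a-1}\le t_{a-1}\le t_a\le n'_a,\qquad n'_b\le t_b\le t_{b+1}\le n'_{b+1},$$
so a gap can close only with both entries at their targets.

By the invariant, $n$ is weakly increasing and each of $n_a,n_b$ occurs only once. If $n_a=n_b+1$, then $b<a$ and $t_b\ge n_a>t_a$, which is impossible. Also $n_a\ge1$ and $n_b\ge s_b$. So Lem. 14 applies at every step, and $t$ is plain.

Thus $\sim$ equals $\approx$, which is a folded histogram by Lem. 13. ∎

## 6 Stability and instability under random response

### 6.1 All stable anonymous queries

We can now prove the main result.

**Theorem 16 (Classification).** *Let $K\ge2$ and $N\ge(4K)^{3K}$. An anonymous query $P$ is stable if and only if it is a balanced extension of a folded histogram. For every other anonymous query, and all $0<q<p<1$, there are a prior $\pi$ and a loss function $\ell$ with*
$$U_\ell(\pi,C_qP)<U_\ell(\pi,C_pP).$$

*Proof.* Sufficiency is Lem. 8. For necessity, let $P$ be stable and let $\mathcal C$ be the algebra generated by $A\mathcal A_P$. By Lem. 5, $\mathcal C\subseteq\mathcal A_P$. Since $A$ is diagonalisable on $\mathcal A_P$,
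$$A\mathcal A_P=A^2\mathcal A_P\subseteq A\mathcal C\subseteq A\mathcal A_P.$$
So $\mathcal C$ is generated by $A\mathcal C$. By Prop. 15, $\mathcal C=\mathcal A_F$ for a folded histogram $F$. In particular, the output of $P$ determines that of $F$.

Let $Q$ give the conditional distribution of the output of $P$ given that of $F$, for a uniformly random tuple. Each column $u$ of $P-FQ$ lies in $\mathcal A_P$ and is orthogonal to $\mathcal C$. As $Au\in\mathcal C$, we have $\langle u,Au\rangle=0$. Positive semidefiniteness gives $Au=0$, so $u$ sums to zero on every line.

The last assertion now follows from Lem. 5. ∎

For fixed $K$ the number of folded histograms is bounded independently of $N$. Their balanced extensions can be exponentially numerous, but add almost no utility.

**Corollary 17 (Utility).** *Let $N\ge(4K)^{3K}$, and let $P$ be stable and anonymous. There is a folded histogram $F$ such that, for all $p$, all priors and all loss functions with values in $[0,1]$,*
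$$0\le U_\ell(\pi,C_pF)-U_\ell(\pi,C_pP)\le p^N.$$

*Proof.* The first inequality holds because $F$ is a post-processing of $P$. By (1),
$$C_pP-C_pFQ=p^N(P-FQ).$$
So corresponding rows of $C_pP$ and $C_pFQ$ are within $p^N$ in total variation. Hence $U_\ell(\pi,C_pF)\le U_\ell(\pi,C_pFQ)\le U_\ell(\pi,C_pP)+p^N$. ∎

### 6.2 Instability of short summaries and sums

**Corollary 18 (Few outputs).** *Let $N\ge(4K)^{3K}$. An anonymous query with at most $N/2$ outputs is stable if and only if every line carries the same multiset of outputs. In that case it has at most $K$ outputs, and Cor. 17 holds with $F$ constant.*

*Proof.* If $m\ge2$, the bucket histograms $(j,N-j,0,\dots,0)$ with $0\le j\le N/2$ lie in different orbits. There are more than $N/2$ of them. So the folded histogram in Thm. 16 must be constant, and Def. 7 becomes the stated condition. ∎

Majority, median, maximum, mode (with any anonymous deterministic tie-breaking) and nontrivial thresholds on a count all have at most $K$ outputs. Each is nonconstant, yet constant on some line. By Cor. 18, all of them are unstable between every two privacy levels.

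Sums can be settled without a lower bound on $N$.

**Proposition 19 (Sums).** *For any $N$ and weights $\lambda\in\mathbb R^K$, the query $h\mapsto\lambda\cdot h$ is stable if and only if its value determines how many reports have each weight.*

*Proof.* If it does, the query is a bucket histogram and Lem. 8 applies. Conversely, suppose the query $P$ is stable. The vectors $\mu$ for which $u(h)=\mu\cdot h$ lies in $\mathcal A_P$ form a subspace containing $\lambda$ and the constants. For such $\mu$, the left side of (4) equals $A(u^2)-2uAu+NKu^2\in\mathcal A_P$. So the subspace is closed under squares. It therefore contains the indicators of the level sets of $\lambda$. ∎

Since $1+1=0+2$, the ordinary sum over choices $0,\dots,K-1$ is unstable for all $K\ge3$ and $N\ge2$.

### 6.3 Small populations behave differently

**Proposition 20 (Exceptions).** *For every even $K\ge8$ and $N=(K-2)(K-4)/4$, some stable anonymous query is not a balanced extension of any folded histogram.*

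*Proof.* See App. B. ∎

## 7 Discussion

In a large population, a designer who wants an anonymous query to be stable for all analysts has essentially two decisions: which choices to merge, and which symmetries of the buckets to hide. A useful summary with few outputs can be stable only for a restricted class of analysts, as with the $\ell$-stability of [1].

The threshold $(4K)^{3K}$ is far beyond practical population sizes unless $K$ is very small. We do not know where the true threshold lies between it and the quadratic bound of Prop. 20. Lems. 5 and 8 and Prop. 19 hold for all $N$. We have characterised the balanced extensions by a linear condition and bounded their utility, but have not enumerated them. Randomised queries, non-anonymous queries and other perturbers are outside Thm. 16.

## 8 Related work

Random response is due to Warner [16], and the Bayesian view of utility in differential privacy to Ghosh et al. [6]. Chatzikokolakis et al. [5] studied refinement within families of private mechanisms. Gonze et al. [7] recently compared seven local protocols under refinement, leaving aggregation aside. Jurado et al. [8] analysed random response with shuffling. The two operations commute, which accounts for the stability of the full histogram.

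The closest work is that of Alvim et al. [1]. Besides the counting theorem, they prove that $P\sqsubseteq WP$ is equivalent to a matrix identity, and observe in an appendix that invertibility of the perturber makes that identity necessary for stability. Lem. 5 combines their argument with the standard spectrum (1).

Condition 3 of Lem. 5 is strong lumpability in the sense of Kemeny and Snell [9]. Equivalently, $P$ is an equitable partition of the Hamming graph $H(N,K)$. Orbit partitions, merging letters and partitions balanced on lines are familiar constructions there, so our contribution lies in the converse. Earlier results include Meyerowitz's classification of completely regular codes of strength zero [14], and work on two-cell partitions [2, 15]. Thm. 16 restricts neither the number of cells nor the eigenvalues, and instead assumes that each cell is invariant under permuting coordinates. We know of no earlier classification under that assumption.

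Lem. 13 borrows an idea from geometry: averaging over the cells preserves polynomials because it commutes with a Laplacian. Lytchak and Radeschi [11] use this for foliations of spheres, and Mendes and Radeschi [13] use it in characterising invariant algebras of finite groups. The parity construction in App. B is in the spirit of Cai, Fürer and Immerman [4].

## 9 Conclusions

We have extended the stability of counting under random response to a necessary and sufficient description of the stable anonymous queries in large populations. Up to an exponentially small change in utility, they are the folded histograms. It remains open whether a population polynomial in $K$ suffices, and what the corresponding classification is for geometric noise.

## Appendices

### A Proof of Lem. 14

Let $z_0$ be the colour of $X_n$, and let $Z'$ be the set of colours on $X_{n'}$. Those colours occur nowhere else, because $\sim$ refines $\approx$. Put $Y=\{k\in\mathcal H_{N-1}:\phi k=n-e_a\}$.

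*(a) From $n$, only a move from bucket $a$ to bucket $b$ reaches $Gn'$.* The polynomial $\sum_c\xi^{n_c}$ is unchanged by permuting buckets. A move from $a'$ to $b'\ne a'$ changes it by $(\xi-1)(\xi^{n_{b'}}-\xi^{n_{a'}-1})$, and a move within a bucket does not change it. For $(a,b)$ the change is nonzero, since $n_a\ne n_b+1$. It therefore determines $n_a$ and $n_b$, which determine $a$ and $b$.

*(b) The vector $w(k)=\sum_{\phi(j)=b}f(k+e_j)$ is constant on $Y$.* Let $\phi h=n$. By (a), the part of $Af(h)$ supported on $Z'$ is $\sum_{\phi(i)=a}h_iw(h-e_i)$. Since $n$ is plain, this vector is independent of $h$. Write it as $n_aw_0$. Then
$$\sum_{\phi(i)=a}h_i\bigl(w(h-e_i)-w_0\bigr)=0\quad\text{whenever }\phi h=n.$$
These sums are the coefficients of $y^h/h!$ in
$$\Bigl(\sum_{\phi(i)=a}y_i\Bigr)\sum_{k\in Y}\bigl(w(k)-w_0\bigr)\frac{y^k}{k!}.$$
The product is thus zero. A polynomial ring has no zero divisors, so $w\equiv w_0$.

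*(c) $w_0$ is supported on one colour.* Call $k\in Y$ *bad* if $k+e_i\not\sim k+e_j$ for some $i,j$ in bucket $b$. It suffices to find a $k$ that is not bad.

If $k$ is bad, (3) and (6) supply an $l$ with $k_l>0$ and a colour $z$ such that
$$x=k-e_l+e_i+e_j\quad\text{and}\quad\gamma=\gamma^z(x)\quad\text{satisfy}\quad\gamma_i\ne\gamma_j.$$
The point $x$ is within two steps of $X_n$. So its colour belongs to a set of at most $K^4$ colours determined by $z_0$. Since $x_i,x_j>0$, the number $\gamma\cdot x=Af_z(x)$ is a nonzero entry of $Af(x)$. It therefore belongs to a fixed set of at most $K^6$ numbers.

There are at most $K^3$ triples $(i,j,l)$ and $(K+1)^K$ vectors $\gamma$. Hence each bad $k$ satisfies one of a fixed list of at most $K^9(K+1)^K\le n_b$ equations
$$\gamma\cdot(k-e_l+e_i+e_j)-\beta=0,\qquad\phi(i)=\phi(j)=b,\quad\gamma_i\ne\gamma_j.$$
Fix the entries of $k$ outside bucket $b$. The remaining entries range over all histograms of $n_b$ reports on that bucket. Each left side above is nonconstant on their affine hull. The product of the left sides is a nonzero polynomial there, of degree at most $n_b$. By Lem. 2 it is nonzero at some $k$, and that $k$ is not bad.

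By (b) and (c), the colour $z_0$ has exactly one neighbouring colour in $Z'$. Every point of $X_{n'}$ is a neighbour of a point of $X_n$, and so has that colour. ∎

### B Counter-example for small populations

We prove Prop. 20. Write $K=2k+2$ with $k\ge3$, so that $N=k(k-1)$. Write histograms as $(x,y,s,t)$ with $x,y\in\mathbb N^k$ and $s,t\in\mathbb N$. Let $H\le S_k\times S_k\times S_2$ consist of the triples of permutations having the same sign.

Let $\mathcal I$ be the space of $H$-invariant functions of degree less than $N$, and let $\mathcal A_P$ be the algebra it generates. By (1), $A$ maps every $H$-invariant function into $\mathcal I$ and is invertible on $\mathcal I$. So $A\mathcal A_P=\mathcal I$, and $P$ is stable.

Suppose that $P$ is a balanced extension of a folded histogram $F$. As in Lem. 8, $\mathcal I\subseteq\mathcal A_F\subseteq\mathcal A_P$, so $\mathcal A_F=\mathcal A_P$. The function $\sum_ih_i^2\in\mathcal I$ separates $Ne_i$ from $(N-1)e_i+e_j$ for $j\ne i$. All buckets are therefore singletons, and the colour classes are the orbits of some $G\le S_K$.

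Put $\Delta(x)=\prod_{i<j}(x_i-x_j)$. The nonzero functions
$$\sum_ix_i,\qquad\sum_iy_i,\qquad(s-t)\Delta(x),\qquad(s-t)\Delta(y)$$
are $H$-invariant and have degree at most $N/2+1<N$. So $G$ fixes them. The first two force $G$ to preserve the three blocks, and the last two force the signs to agree. Thus $G\le H$.

Now let $x=(0,1,\dots,k-1)$ and $h=(x,x,0,0)$, and let $\theta$ be a transposition in the first block. Then $\theta h\notin Hh$.

If $h_i>0$, however, $h-e_i$ has two equal entries in one of the first two blocks. It is fixed by their transposition, and also by exchanging the last two choices. Composing $\theta$ with the first of these symmetries, or with both, gives a member of $H$. So $\theta(h-e_i)\in H(h-e_i)$.

By (2), $Au(\theta h)=Au(h)$ for every $H$-invariant $u$. Hence $\mathcal I$ does not separate $h$ from $\theta h$. They have the same colour but lie in different $G$-orbits, a contradiction. ∎
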